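# The price of unfaithfulness in constraint-based learning of Markov networks

Claude

*Autonomous unpublished manuscript*

## Abstract

How large must the conditioning sets be if a Markov network is to be learned from conditional independence tests? For distributions faithful to their graph, Korhonen, Fomin and Parviainen showed that the answer is the maximum pairwise connectivity $\kappa$ of the graph. We answer the question without faithfulness, up to a lower-order term: the required size doubles. For strictly positive distributions with $\kappa\le k$, at most $n^{k+2}$ tests of size at most $2k$ suffice. Our main theorem gives two such distributions that have different graphs of maximum degree at most $k$, and yet agree on every test of size up to $2k-O(\sqrt k)$. We also locate the source of the extra cost. If the interactions involve at most $r\le k$ variables, the required size is $k+r-O(\sqrt r)$. In particular, pairwise models, such as Ising and Potts models with arbitrary parameters, can be learned by tests of size at most $\kappa$, whether or not they are faithful.

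## 1 INTRODUCTION

Every strictly positive distribution $P$ has a Markov network $G(P)$, in which two variables are adjacent if they are dependent given all the others. A constraint-based learner tries to recover this graph by asking whether two variables are independent given a set $S$. The contingency table behind such a test grows exponentially with $|S|$, so the size of $S$ is the main resource.

Korhonen et al. (2024) determined this size exactly. Let $\kappa(G)$ be the largest number of internally disjoint paths of length at least two that join two vertices of $G$. They proved that conditioning sets of size $\kappa(G)$ are necessary and sufficient. Their theorem has two hypotheses: the tests make no errors, and $P$ is *faithful*, meaning that each of its conditional independences comes from a separation in the graph.

These hypotheses differ in kind. Test errors become rarer as data accumulates, but no amount of data repairs a failure of faithfulness. Such failures occur when the effects of several paths cancel, or when variables interact through a parity. We therefore ask: *Does connectivity still govern the size of the tests when faithfulness is dropped? If so, how much larger must the tests become?*

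We keep the error-free oracle and consider strictly positive distributions on finite domains. The answer depends on the *interaction order*, the largest number of variables in a factor of $P$.

| Distributions with $\kappa\le k$ | Necessary and sufficient test size | Reference |
|---|---|---|
| faithful | $k$ | Korhonen et al. (2024) |
| pairwise | $k$ | Theorem 3.2 |
| interaction order at most $r\le k$ | $k+r-O(\sqrt r)$ | Theorems 3.2 and 5.1 |
| all | $2k-O(\sqrt k)$ | Theorems 3.3 and 4.1 |

The upper bounds have short proofs. Our main contribution is the lower bound (Theorem 4.1). It holds for any number of tests and for graphs of maximum degree at most $k$. The factor $2-\varepsilon$ is already needed when the domains have a constant size depending only on $\varepsilon$ (Theorem 5.2).

The usual way to defeat small tests is to hide a large parity. That is impossible here, because $\kappa\le k$ forces every edge to show up as a dependence among at most $k+2$ variables (Claim 3.4). Each of our two distributions must instead *imitate* the edges of the other, and the imitation must remain exact when almost $k$ further variables are revealed. We place the variables on a grid. One graph has a clique on every row, and the other has a clique on every column. Using polynomials over a finite field, we make the columns imitate an interaction along a row.

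**Related work.** Conditioning on two sets at once, one for a non-edge and one for an edge, is due to Bresler et al. (2013) for bounded degree and to Wu et al. (2013) more generally. The size bound $2k$ in Theorem 3.3 comes from this idea. Applied directly it takes $O(n^{2k+2})$ tests, which we reduce to $n^{k+2}$. Theorem 4.1 shows that the doubling in these algorithms cannot be avoided by any constraint-based method. We know of no earlier lower bound above $k$ for the class $\kappa\le k$.

Soh and Tatikonda (2014, 2018) proved the Gaussian analogue of Lemma 3.1. They used it to learn unfaithful Gaussian models on strongly separable graphs, a notion essentially equivalent to bounded $\kappa$. The case of the lemma in which one side is a single vertex appears, quantitatively and for bounded degree, in Bresler (2015) and Hamilton et al. (2017). Chechetka and Guestrin (2007) verify separations on small subsets under bounded treewidth. Recently, Lee et al. (2026) studied Markov blanket discovery under a relaxation of faithfulness, and Harviainen et al. (2026) studied oracles that err.

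Our use of polynomials, both to hide information and to enforce consistency, is borrowed from secret sharing and secure computation (Shamir, 1979; Ben-Or et al., 1988).

## 2 NOTATION

We write $[w]=\{1,\dots,w\}$. By Menger's theorem, $\kappa(G)$ is the least $k$ such that every two vertices $u,v$ can be separated in $G-uv$ by at most $k$ other vertices. It is at most the maximum degree, and every clique has at most $\kappa(G)+2$ vertices.

All distributions are strictly positive and have finite domains. We identify the $n$ variables with a vertex set $V$ and write $I(A;B\mid S)$ for conditional mutual information. A *test* $(S,u,v)$ has *size* $|S|$. Its answer is Independent if $I(u;v\mid S)=0$ and Dependent otherwise.

For $W\subseteq V$, let $D_P(W)$ be the graph on $W$ in which $uv$ is an edge if $(W\setminus\{u,v\},u,v)$ has the answer Dependent. Thus $D_P(W)$ is the Markov network of the marginal on $W$, and $G(P)=D_P(V)$. The distribution $P$ has *interaction order* at most $r$ if it is a product of positive functions of at most $r$ variables each. It is *pairwise* if this holds with $r=2$.

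We use three standard facts (Lauritzen, 1996, Chapter 3).

- If $S$ separates $A$ from $B$ in $G(P)$, then $I(A;B\mid S)=0$. This is the global Markov property.
- $P$ is a product of positive functions on the cliques of $G(P)$. Hence its interaction order is at most $\kappa(G(P))+2$.
- If $P$ is a product of functions none of which involves both $u$ and $v$, then $uv$ is not an edge of $G(P)$.

We build distributions from *layers*. A layer is a distribution in which each vertex holds a tuple of variables, possibly empty. In the product $P\otimes Q$, the two layers are sampled independently and each vertex holds both of its tuples. Conditional mutual information adds over independent layers, so

$$D_{P\otimes Q}(W)=D_P(W)\cup D_Q(W).\tag{1}$$

In particular, adding independent uniform variables changes no answer. We may therefore assume that all vertices, in all distributions being compared, have the same domain.

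A *sign* is a variable with values $\pm1$. Densities are taken with respect to the uniform distribution. The *chain layer* of a path gives each of its vertices $v$ a sign $x_v$ and has density $\prod(1+x_ux_v/2)$, where the product is over the edges of the path. Its two end signs are correlated.

## 3 UPPER BOUNDS BY CONNECTIVITY AND INTERACTION ORDER

A single independence may be an accident of the parameters. We first show that such accidents cannot occur across an entire cut.

**Lemma 3.1.** *Let $P$ have interaction order at most $r\ge2$, and let $(A,S,B)$ be a partition of $V$. Then $G(P)$ has no edge between $A$ and $B$ if and only if $I(a;b\mid S\cup T)=0$ for all $a\in A$, $b\in B$ and $T\subseteq(A\cup B)\setminus\{a,b\}$ with $|T|\le r-2$.*

*Proof.* The forward implication is the global Markov property. For the converse, let $K$ be any set of at most $r$ vertices. Write $K\cap A=\{a_1,a_2,\dots\}$ and $K\cap B=\{b_1,b_2,\dots\}$. By the chain rule,

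$$I(K\cap A;K\cap B\mid S)=\sum_{i,j}I(a_i;b_j\mid S,a_{<i},b_{<j})=0.$$

Let $P'(x)=P(x_S)P(x_A\mid x_S)P(x_B\mid x_S)$. Then $P$ and $P'$ have the same marginals on $A\cup S$, on $B\cup S$, and on every set of at most $r$ vertices. The function $\log P-\log P'$ is a sum of terms, each depending on one of these sets. It therefore has the same expectation under $P$ and $P'$, that is,

$$\sum_x\bigl(P(x)-P'(x)\bigr)\bigl(\log P(x)-\log P'(x)\bigr)=0.\tag{2}$$

Every summand is nonnegative, so $P=P'$. No factor of $P'$ involves both $A$ and $B$. ∎

**Theorem 3.2.** *There is an algorithm that, given $r\ge2$, learns the graph $G$ of any distribution of interaction order at most $r$ by at most $n^{\kappa(G)+r}$ tests of size at most $\kappa(G)+r-2$. It need not be given $\kappa(G)$.*

*Proof.* For a set $S$, define a graph $F_S$ on $V\setminus S$ by joining $a$ and $b$ if some test $(S\cup T,a,b)$ with $|T|\le r-2$ has the answer Dependent. By Lemma 3.1, a partition of $V\setminus S$ is crossed by an edge of $F_S$ exactly when it is crossed by an edge of $G$. Hence $F_S$ and $G\setminus S$ have the same components.

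Korhonen et al. (2024, Theorem 3.2) give an algorithm that learns any graph $G$, without knowing $\kappa(G)$, by asking whether two vertices lie in one component of $G\setminus S$ for sets with $|S|\le\kappa(G)$. We run it and answer its questions using $F_S$. No test needs to be repeated, and there are at most $n^{q+2}$ tests of size at most $q$. ∎

For $r=2$ the size $\kappa(G)$ is optimal for every graph. Indeed, for every $G$ there is a different graph with the same separations by fewer than $\kappa(G)$ vertices (Korhonen et al., 2024, Theorem 3.1). Both graphs have faithful pairwise distributions: by (1), we can take the product of the chain layers of all their paths.

If only a bound $\kappa\le k$ is known, Theorem 3.2 applies with $r=k+2$ and uses up to $n^{2k+2}$ tests. The exponent can be nearly halved.

**Theorem 3.3.** *There is an algorithm that, given $k$, learns the graph $G$ of any distribution with $\kappa(G)\le k$ by at most $n^{k+2}$ tests of size at most $2k$.*

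*Proof.* Fix vertices $u,v$. Call $S\subseteq V\setminus\{u,v\}$ *decisive* if it separates $u$ from $v$ in $G-uv$. Supersets of decisive sets are decisive, and some decisive set has size at most $k$.

**Claim 3.4.** *If $S$ is decisive, then $(S,u,v)$ has the answer Dependent if and only if $uv\in E(G)$.*

*Proof of the claim.* If $uv\notin E(G)$, apply the global Markov property. Suppose that $uv\in E(G)$. Partition $V\setminus S$ into sets $A\ni u$ and $B\ni v$ joined only by the edge $uv$. Then

$$I(A;B\mid S)=I(u;v\mid S)+I(u;B\setminus\{v\}\mid S,v)+I(A\setminus\{u\};B\mid S,u).$$

The last two terms vanish by the global Markov property. The left side is positive, since otherwise $P$ would factor over $A\cup S$ and $B\cup S$. ◁

Take all subsets of $V\setminus\{u,v\}$ of size at most $k$ as candidates, and label each candidate $S$ by the answer to $(S,u,v)$. While two candidates $S,S'$ have different labels, perform the test $(S\cup S',u,v)$ and discard the candidate whose label disagrees with the answer.

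By Claim 3.4, a decisive candidate is never discarded. The common label of the survivors therefore tells whether $uv$ is an edge. This takes at most $2n^k$ tests for each of the $\binom n2$ pairs. ∎

The exponent $k+2$ is optimal for deterministic algorithms with tests of any fixed size $q\ge k$. To see this, consider the density $1+\frac12\prod_{v\in K}x_v$ on signs, where $|K|=k+2$. Its graph has $\kappa=k$. A test $(S,u,v)$ tells it apart from the uniform distribution only if $\{u,v\}\subseteq K\subseteq S\cup\{u,v\}$. Excluding all sets $K$ thus takes at least $\binom n{k+2}/\binom qk$ tests.

## 4 A LOWER BOUND FOR THE SIZE OF INDEPENDENCE TESTS

We now prove that the factor two in Theorem 3.3 is necessary.

**Theorem 4.1.** *For every $k\ge2$ there are distributions $P$ and $Q$ on the same variables such that*

1. *the graphs $G(P)$ and $G(Q)$ are different and have maximum degree at most $k$;*
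2. *both distributions have interaction order at most $k$; and*
3. *every test of size at most $2k-12\sqrt k-8$ has the same answer for $P$ and $Q$.*

*Proof.* If $2k-12\sqrt k-8<0$, take two signs that are independent in $P$ and correlated in $Q$. Otherwise $k\ge44$. Set

$$h=\lceil\sqrt{2k}\,\rceil,\qquad w=k+1-2h,\qquad m=\lfloor 2w/h\rfloor,\qquad t=w-2m-1.$$

Then $w\ge h+2$ and $m\le\sqrt{2k}$, and

$$2t-4=2k-4h-4m-4\ \ge\ 2k-8\sqrt{2k}-8\ \ge\ 2k-12\sqrt k-8.$$

In particular $t\ge2$. Call a set $W$ *small* if $|W|\le2t-2$. For the third property, it suffices to ensure that $D_P(W)=D_Q(W)$ for all small $W$.

**The target answers.** Let $V=[w]\times[w]$, where $(i,j)$ lies in row $i$ and column $j$. A *line* is a row or a column. Two distinct vertices are *close* if they lie on a common line at distance at most $h$. Let $G_{\rm col}$ consist of all close pairs and all pairs in a common column, and define $G_{\rm row}$ likewise. Both graphs have maximum degree at most $w-1+2h=k$.

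A line $L$ is *heavy* for $W$ if $|W\cap L|\ge t$. Two lines share at most one vertex, so a small set has at most one heavy line. If it has none, let $A(W)=\emptyset$. If its heavy line is $L$, let

$$A(W)=(W\cap L)\ \cup\ \{u\in W: u\text{ is close to a vertex of }L\setminus W\}.$$

Let $\Gamma(W)$ be the graph on $W$ formed by the close pairs and a clique on $A(W)$. This definition treats rows and columns alike.

We will construct a distribution $Q$ with the following properties.

- (a) $Q$ is a product of positive functions on cliques of $G_{\rm col}$, each with at most $w$ vertices.
- (b) Every column is a clique of $G(Q)$.
- (c) $D_Q(W)=\Gamma(W)$ for every small $W$.

This is enough. Let $P$ be obtained from $Q$ by transposing the grid. Then $P$ also satisfies (c). By (a), both interaction orders are at most $w\le k$, and we have $G(Q)\subseteq G_{\rm col}$ and $G(P)\subseteq G_{\rm row}$. The vertices $(1,1)$ and $(w,1)$ are adjacent in $G(Q)$ by (b). They are not adjacent in $G(P)$, because $w-1>h$.

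**Basic layers.** A *pattern* is a triple $\pi=(L,T,F)$, where $L$ is a line, $T\subseteq L$ has at least $t$ vertices, and $F$ is a set of ordered close pairs $(y,u)$ with $y\in L$. Each $v\in T$ holds a sign $\sigma_v$. For each $e=(y,u)\in F$, the vertex $y$ holds a sign $\sigma_e$ and the vertex $u$ holds a sign $\tau_e$. Put

$$\chi=\prod_{v\in T}\sigma_v\prod_{e\in F}\sigma_e,\qquad \Lambda=\prod_{e\in F}\bigl(1+\tfrac12\sigma_e\tau_e\bigr).$$

For $0<\eta<1$, the *basic layer* $B_{\pi,\eta}$ has density $\Lambda\cdot(1+\eta\chi)$. All signs in $\chi$ are held on $L$.

Let $\mathbb E_W$ denote the uniform average over all variables held outside $W$. It maps a density to the density of its marginal on $W$. Let $\Lambda_W$ be the product of the factors of $\Lambda$ whose pairs lie inside $W$. For $v\in T$ and $e=(y,u)\in F$, define

$$\tilde\sigma_v=\begin{cases}\sigma_v&v\in W,\\0&v\notin W,\end{cases}\qquad
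\tilde\sigma_e=\begin{cases}\sigma_e&y\in W,\\ \tau_e/2&y\notin W,\ u\in W,\\0&y,u\notin W.\end{cases}$$

For a product $\xi$ of distinct $\sigma$-signs, let $\tilde\xi$ be obtained by replacing each $\sigma$ by $\tilde\sigma$. We average separately for each $v$ and each $e$, using $\sigma_e(1+\sigma_e\tau_e/2)=\sigma_e+\tau_e/2$. This gives

$$\mathbb E_W[\Lambda\,\xi]=\Lambda_W\,\tilde\xi.\tag{3}$$

**Claim 4.2.** *Let $W$ be small. Every basic layer $B$ satisfies $D_B(W)\subseteq\Gamma(W)$. If $L$ is heavy for $W$, then there is a pattern $\pi$ on $L$ such that $A(W)$ is a clique of $D_{B_{\pi,\eta}}(W)$ for every $\eta$.*

*Proof of the claim.* By (3), the marginal has density $\Lambda_W(1+\eta\tilde\chi)$. The factors of $\Lambda_W$ involve close pairs. If $\tilde\chi\ne0$, then $T\subseteq W$. In that case the line of the pattern is heavy, and all signs in $\tilde\chi$ are held in $A(W)$. This proves the first assertion.

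For the second, take $T=W\cap L$, and let $F$ consist of all close pairs $(y,u)$ with $y\in L\setminus W$ and $u\in W$. Then $\Lambda_W=1$, and $\tilde\chi$ is $2^{-|F|}$ times the product of all signs held in $W$. The vertices of $W$ that hold a sign are exactly those of $A(W)$. For any two of them, their respective products of signs are correlated given the rest of $W$. ◁

Basic layers on columns can be used in $Q$, but those on rows would violate (a). We replace the latter by imitations.

**Imitating a row.** Fix a pattern $\pi=(L,T,F)$ in which $L$ is a row, and keep its signs. Let $\chi_j$ be the product of the $\sigma$-signs held in column $j$, so that $\chi=\chi_1\cdots\chi_w$.

Choose a prime $p\ge w$ and a primitive complex $p$-th root of unity $\omega$. Regard the row indices as distinct elements of $\mathbb F_p$. Let $\mathcal R$ be the set of polynomials over $\mathbb F_p$ of degree at most $m$. For $f\in\mathcal R$, let $\nu(f)=1$ if the coefficient of degree $m$ is zero, and let $\nu(f)=-1/(p-1)$ otherwise.

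**Claim 4.3.** *If $g:\mathcal R\to\mathbb C$ depends only on the values of its argument at a fixed set of at most $m$ points, then $-\sum_{f\ne0}\nu(f)g(f)=g(0)$.*

*Proof of the claim.* Let $f_0$ be a monic polynomial of degree $m$ that vanishes at these points. On each coset $\{f+cf_0:c\in\mathbb F_p\}$, the function $g$ is constant and $\nu$ sums to zero. Hence $\sum_f\nu(f)g(f)=0$. The claim follows since $\nu(0)=1$. ◁

A *window* is a set of $h+1$ consecutive vertices in any row. Its vertices are pairwise close. For each window $K$ and each $v\in K$, the vertex $v$ holds a new variable $z_{K,v}\in\mathbb F_p$. Write

$$z(K)=\sum_{v\in K}z_{K,v},\qquad z(v)=\sum_{K\ni v}z_{K,v},$$

and let $i_K$ be the row of $K$. Set $\mu(0)=1$ and $\mu(a)=1/2$ for $a\in\mathbb F_p\setminus\{0\}$. Each window receives the factor

$$M_K=\sum_{a\in\mathbb F_p}\mu(a)\,\omega^{-a\,z(K)}.$$

This factor equals $(p+1)/2$ if $z(K)=0$ and $1/2$ otherwise, so it is positive. Column $j$ receives the factor

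$$\Phi_j=1+\delta\,\chi_j\sum_{f\in\mathcal R\setminus\{0\}}c_j(f)\;\omega^{\sum_{i\in[w]}f(i)\,z((i,j))},$$

where

$$c_1(f)=\frac{-\nu(f)}{\prod_K\mu(f(i_K))},\qquad c_j(f)=1\quad\text{for }j\ge2.$$

The coefficients are real and satisfy $c_j(-f)=c_j(f)$, so $\Phi_j$ is real. Choose $\delta\in(0,1)$ small enough that every $\Phi_j$ is positive. The *imitation layer* $Q_\pi$ has density proportional to

$$\rho=\Lambda\cdot\prod_KM_K\cdot\prod_{j\in[w]}\Phi_j.$$

Each factor involves only a close pair, a window or a column, as required by (a).

To compute its marginal on a small set $W$, expand $\prod_j\Phi_j$. The terms are indexed by tuples $(f_1,\dots,f_w)\in\mathcal R^w$, where $f_j=0$ selects the summand $1$ of $\Phi_j$. For $v=(i,j)$, put $a_v=f_j(i)$. Different windows use different variables, and none of them uses the signs. So (3) gives

$$\mathbb E_W[\rho]=\Lambda_W\sum_{(f_1,\dots,f_w)}\ \prod_{j:f_j\ne0}\bigl(\delta\,c_j(f_j)\,\tilde\chi_j\bigr)\prod_KU_K,\tag{4}$$

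where $U_K=\mathbb E_W\bigl[M_K\,\omega^{\sum_{v\in K}a_vz_{K,v}}\bigr]$. The average of $\omega^{cz}$ over $z\in\mathbb F_p$ is zero unless $c=0$. Therefore

$$U_K=\begin{cases}
M_K\,\omega^{\sum_{v\in K}a_vz_{K,v}}&\text{if }K\subseteq W,\\[2pt]
\mu(a)\,\omega^{\sum_{v\in K\cap W}(a_v-a)z_{K,v}}&\text{if }K\not\subseteq W\text{ and all }v\in K\setminus W\text{ have the same value }a_v=a,\\[2pt]
0&\text{otherwise.}
\end{cases}\tag{5}$$

Call a row *broken* if $W$ contains $h$ consecutive vertices of it. Since $|W|<2w$, at most $m$ rows are broken.

**Claim 4.4.** *In every nonzero term of (4), all columns that are not heavy have the same polynomial.*

*Proof of the claim.* In an unbroken row, no window lies inside $W$. Consecutive windows overlap in $h$ consecutive vertices, so they share a vertex outside $W$. By (5), the value $a_v$ is therefore the same for all vertices $v\notin W$ of that row.

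Since $|W|<2w$, some column $j^*$ contains at most one vertex of $W$. Let $j$ be a column that is not heavy. Then $f_j(i)=f_{j^*}(i)$ whenever row $i$ is unbroken and both $(i,j)$ and $(i,j^*)$ lie outside $W$. The number of such rows is at least

$$w-m-(t-1)-1=m+1.$$

Both polynomials have degree at most $m$, so they are equal. ◁

Write $M_W=\prod_{K\subseteq W}M_K$. The next claim says that the imitation is exact unless a column is heavy.

**Claim 4.5.** *If no column is heavy for the small set $W$, then $\mathbb E_W[\rho]=M_W\cdot\Lambda_W\,(1+\delta^w\tilde\chi)$.*

*Proof of the claim.* By Claim 4.4, only the tuples $(f,\dots,f)$ contribute to (4). The tuple with $f=0$ contributes $\Lambda_WM_W$.

Let $f\ne0$. By (5), we have $U_K=\mu(f(i_K))$ if $K\not\subseteq W$, and $U_K=M_K\,\omega^{f(i_K)z(K)}$ if $K\subseteq W$. The factors of the first kind cancel against the denominator of $c_1(f)$. The contribution of $f$ is thus

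$$-\Lambda_WM_W\,\delta^w\tilde\chi\;\nu(f)\,g(f),\qquad\text{where}\quad g(f)=\prod_{K\subseteq W}\frac{\omega^{f(i_K)z(K)}}{\mu(f(i_K))}.$$

Every window inside $W$ lies in a broken row. Hence, for fixed values of the $z$-variables, $g(f)$ depends only on the values of $f$ at a fixed set of at most $m$ points. Since $g(0)=1$, Claim 4.3 shows that these contributions sum to $\Lambda_WM_W\,\delta^w\tilde\chi$. ◁

When a column is heavy, the factor $\Phi_j$ of that column may become visible. We check that it creates only dependences that are present in $\Gamma(W)$ anyway.

**Claim 4.6.** *If a column $C$ is heavy for the small set $W$, then $\mathbb E_W[\rho]=M_W\Lambda_W\Psi$, where $\Psi$ depends only on the variables held in $A(W)$.*

*Proof of the claim.* Let $\ell$ be the index of $C$. We have $|W\setminus C|\le t-2$ and $|T\setminus C|\ge t-1$. So some vertex of $T\setminus W$ lies in a column $j\ne\ell$, and then $\tilde\chi_j=0$. Every nonzero term of (4) therefore has $f_j=0$. By Claim 4.4, all its polynomials other than $f_\ell$ are zero. In particular, $a_v=0$ for $v\notin C$.

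Consider the factors of such a term. The factor $\tilde\chi_\ell$, if it occurs, involves only signs held in $W\cap C$ or at vertices of $W$ close to $C\setminus W$. All these vertices belong to $A(W)$. For a window $K$ there are three cases in (5).

1. If $K\subseteq W$, then $U_K$ is $M_K$ times a function of the variables held in $K\cap C$.
2. If $K$ has a vertex outside $W\cup C$, then $a=0$, so $U_K$ depends only on the variables held in $K\cap W\cap C$.
3. Otherwise $K\setminus W$ is a single vertex of $C$. All other vertices of $K$ are close to it, so $K\cap W\subseteq A(W)$.

Each term is thus $M_W\Lambda_W$ times a function of the variables held in $A(W)$, and so is their sum. ◁

**Assembling the layers.** Let $Q$ be the product of the following finitely many layers:

- the chain layer of each close pair, viewed as a path with one edge;
- the basic layer $B_{\pi,1/2}$ of each pattern $\pi$ on a column;
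- the imitation layer $Q_\pi$ of each pattern $\pi$ on a row.

Property (a) holds for each layer, and hence for $Q$. The column patterns with $T=L$ and $F=\emptyset$ give (b), by (1).

For (c), let $W$ be small. We first check that no layer contributes an edge outside $\Gamma(W)$. This is clear for the chain layers, and it holds for the basic layers by Claim 4.2. For an imitation layer, it follows from Claim 4.6 if a column is heavy. If no column is heavy, then by Claim 4.5 the marginal of $Q_\pi$ is the product of two independent layers: the marginal of $B_{\pi,\delta^w}$, and a layer whose factors lie on windows. Claim 4.2 and (1) then give

$$D_{B_{\pi,\delta^w}}(W)\subseteq D_{Q_\pi}(W)\subseteq\Gamma(W).\tag{6}$$

Conversely, every edge of $\Gamma(W)$ comes from some layer. The chain layers supply the close pairs. If a column is heavy, a basic layer supplies the clique on $A(W)$, by Claim 4.2. If a row is heavy, then no column is, and an imitation layer supplies this clique, by Claim 4.2 and (6). By (1), we conclude that $D_Q(W)=\Gamma(W)$. ∎

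The lower bound applies to adaptive and randomized learners, even if they are told that the distribution is either $P$ or $Q$.

It also separates constraint-based methods from methods that use the numerical values of marginals. Suppose that two distributions with $\kappa\le k$ have the same marginals on all sets of at most $k+2$ variables. Both have interaction order at most $k+2$, so they satisfy (2) and are equal. Thus the marginals on $k+2$ variables determine the graph, while the independences among $2k-O(\sqrt k)$ variables do not.

## 5 INTERACTION ORDER AND DOMAIN SIZE

We now show that Theorem 3.2 is tight, up to $O(\sqrt r)$, throughout the range between pairwise and unrestricted models.

**Theorem 5.1.** *For all $2\le r\le k$ there are two distributions of interaction order at most $r$, with different graphs of maximum degree at most $k$, that agree on every test of size at most $k+r-12\sqrt r-8$.*

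*Proof.* Let $P$ and $Q$ be the distributions of Theorem 4.1 for the parameter $r$, and let $V$ be their vertex set. If $k=r$ we are done, so assume $k>r$.

Add $k-r$ disjoint paths, called *buses*, each with $|V|$ new vertices. Join each bus to $V$ by a perfect matching. For every bus and every pair $u,v\in V$, take the chain layer of the $u$-$v$ path whose internal vertices lie on that bus. Let $N$ be the product of these layers. We compare $P\otimes N$ and $Q\otimes N$.

Both have interaction order at most $r$. In their graphs, old vertices have degree at most $r+(k-r)=k$, and new vertices have degree at most $3\le k$. The two graphs differ, because $G(N)$ has no edge inside $V$.

Consider a test $(S,u,v)$ within the stated size. If $u$ or $v$ is new, then $N$ alone determines the answer. Suppose that $u,v\in V$. If $S$ avoids some bus, a chain layer on that bus makes both answers Dependent. If $S$ meets every bus, then

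$$|S\cap V|\le|S|-(k-r)\le2r-12\sqrt r-8.$$

So $P$ and $Q$ agree on $(S\cap V,u,v)$, and by (1) the two products agree on $(S,u,v)$. ∎

The domains in Theorem 4.1 grow with $k$. For any factor below two, a fixed domain is enough.

**Theorem 5.2.** *For every $\varepsilon>0$ there is an integer $d$ such that the following holds for all sufficiently large $k$. There are two distributions on $d$-valued variables, with different graphs of maximum degree at most $k$, that agree on every test of size at most $(2-\varepsilon)k$.*

*Proof.* Choose $k_0\ge44$ so that $q_0=\lfloor2k_0-12\sqrt{k_0}-8\rfloor$ exceeds $(2-\varepsilon)(k_0+1)$. Take $P$ and $Q$ from Theorem 4.1 for the parameter $k_0$. Give every vertex an additional independent biased sign, so that its conditional distribution given any other vertices is never uniform. Pad all domains to a common size $d$ and identify them with $\mathbb Z_d$. None of this changes any answer, and $d$ depends only on $\varepsilon$.

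Let $b=\lfloor k/(k_0+1)\rfloor$. Replace each variable $x_v$ by $b$ *shares* in $\mathbb Z_d$, chosen uniformly subject to having sum $x_v$. This gives strictly positive distributions $P'$ and $Q'$.

Let $W'$ be a set of shares, and let $W$ be the set of original vertices all of whose shares lie in $W'$. The marginal of $P'$ on $W'$ is proportional to the marginal of $P$ on $W$, evaluated at the sums of the shares. Hence $D_{P'}(W')$ is described as follows.

- Shares of vertices outside $W$ are isolated.
- Shares of distinct $u,v\in W$ are adjacent exactly when $uv$ is an edge of $D_P(W)$. Indeed, given the other shares, they are translates of $x_u$ and $x_v$.
- Two shares of the same $v\in W$ are adjacent. Given the other shares, each of the two is uniform, but their sum is not.

The same description holds for $Q'$. Taking $W'$ to be the set of all shares shows that $G(P')\ne G(Q')$ and that both graphs have maximum degree at most $b(k_0+1)-1\le k$.

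If $|W'|\le bq_0+2$, then $|W|\le q_0+2$, so $D_P(W)=D_Q(W)$. Thus $P'$ and $Q'$ agree on all tests of size at most $bq_0$. This is at least $(2-\varepsilon)k$ for large $k$. ∎

## 6 CONCLUSION

Maximum pairwise connectivity continues to govern constraint-based learning when faithfulness is dropped. Pairwise models need no larger tests than faithful ones. Interactions of order $r$ cost $r-O(\sqrt r)$ additional conditioning variables, and unrestricted interactions double the required size.

Two questions remain open. Our bounds for the unrestricted case are $2k-12\sqrt k-8$ and $2k$, and we do not know whether the square-root term is real. Also, the domain size in Theorem 5.2 grows as $\varepsilon$ tends to zero. What is the right factor, between one and two, for binary variables?

## References

M. Ben-Or, S. Goldwasser and A. Wigderson. Completeness theorems for non-cryptographic fault-tolerant distributed computation. In *STOC*, 1988.

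G. Bresler. Efficiently learning Ising models on arbitrary graphs. In *STOC*, 2015.

G. Bresler, E. Mossel and A. Sly. Reconstruction of Markov random fields from samples: some observations and algorithms. *SIAM Journal on Computing*, 42(2), 2013.

A. Chechetka and C. Guestrin. Efficient principled learning of thin junction trees. In *NIPS*, 2007.

L. Hamilton, F. Koehler and A. Moitra. Information theoretic properties of Markov random fields, and their algorithmic applications. In *NIPS*, 2017. arXiv:1705.11107.

J. Harviainen, P. Parviainen and V. S. Sharma. Learning Bayesian and Markov networks with an unreliable oracle. arXiv:2603.09563, 2026.

T. Korhonen, F. V. Fomin and P. Parviainen. Structural perspective on constraint-based learning of Markov networks. In *AISTATS*, 2024. arXiv:2403.08562.

S. L. Lauritzen. *Graphical Models*. Oxford University Press, 1996.

L. K. Lee, R. Krishnamoorthy and N. Piatkowski. High-order Markov blanket discovery via a k-order relaxation of the faithfulness assumption. arXiv:2607.26357, 2026.

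A. Shamir. How to share a secret. *Communications of the ACM*, 22(11), 1979.

D. W. Soh and S. Tatikonda. Testing unfaithful Gaussian graphical models. In *NIPS*, 2014.

D. W. Soh and S. Tatikonda. Identifiability in Gaussian graphical models. arXiv:1806.03665, 2018.

R. Wu, R. Srikant and J. Ni. Learning loosely connected Markov random fields. *Stochastic Systems*, 3(2), 2013. arXiv:1204.5540.
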